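\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tR}{\widetilde R}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tm}{\widetilde m}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\title{The Critical Window of the Stochastic Block Model\\ with Four Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
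\maketitle

\begin{abstract}
We find the scaling limit of the sparse block model with $q=4$ communities at the Kesten-Stigum bound. This is the borderline number of communities, beyond which a computational-statistical gap is predicted.

The critical window has width $n^{-2/5}$. Inside it the overlap has order $n^{-1/5}$ and stays random, and the log-likelihood ratio against the Erd\H{o}s-R\'enyi graph has order $n^{1/5}$. After rescaling, the two converge jointly to the location and the value of the maximum of an integrated Brownian motion with quartic drift. In particular, at the threshold itself the communities cannot be recovered, yet their presence can be established at significance level $\exp(-cn^{1/5})$. We also show that this does not happen for $q=3$, where the log-likelihood ratio is polylogarithmic and the overlap is at most $n^{-1/3}$ up to logarithms.

The results hold at all large constant degrees, and more generally whenever the critical broadcast process has nonreconstruction and, for $q=4$, an explicit coefficient is positive. The proof combines a third order cavity expansion on the finite graph with a pathwise Hopf-Lax formula for the likelihood.
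\end{abstract}

\section{Introduction}

This paper describes a block model on $n$ vertices at the point where its communities first become visible.

\begin{defn}
(\textit{The block model}) In $G\sim\mathcal G(n,q,\frac an,\frac bn)$ the vertices $u\in[n]$ carry independent uniform labels $\sig_u$ from a set of size $q$. Given the labels, pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. We write
\[
d=\frac{a+(q-1)b}{q},\qquad \la=\frac{a-b}{a+(q-1)b}.
\]
\end{defn}

Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that the labels can be efficiently estimated better than at random above the Kesten-Stigum (KS) bound $d\la^2=1$. This was proved in \cite{Mas,MNS18,BLM,AS}. Estimation is impossible for $d\la^2\le1$ when $q=2$ \cite{MNS15}. Mossel, Sly and Sohn \cite{MSS} proved the same for $q=3,4$ and large $d$, by establishing nonreconstruction on the limiting tree and coupling the tree to the graph.

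The case $q=4$ is special. In the recursion for the magnetization on the tree, the quadratic term is proportional to $q-4$ \cite{Sly}. For $q=4$ the cubic term decides. By \cite{RSZ,MSS}, at the KS bound it is a positive multiple of $-\kappa(\la)$, where
\begin{equation}\label{eq:kappa}
\kappa(\la)=\frac73+\frac{12\la}{1-\la}-\frac{5\la^2}{1-\la^2}.
\end{equation}
This is positive exactly when $\la>\la_\star=(\sqrt{226}-18)/14$. The number $\la_\star^{-2}\approx22.27$ is the critical degree of \cite{RSZ,MSS}.

These results locate the transition. They do not say how wide it is, or how much information the graph holds at the threshold. We answer both questions for $q=4$.

\subsection{Main results for four communities}

Let $\mathcal L_n(G)$ be the likelihood ratio of the block model with respect to the Erd\H{o}s-R\'enyi graph $\mathcal G(n,\frac dn)$. We measure what $G$ reveals about the labels by the squared overlap
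\[
\mathcal O_n(G)=\frac1{n^2}\sum_{u,v}\big(q\,\P(\sig_u=\sig_v\mid G)-1\big)^2 .
\]
The only input that we need from the tree is qualitative.

\begin{assumption}\label{as}
(\textit{Nonreconstruction at the KS bound}) We have $\la\in(-\frac1{q-1},1)\setminus\{0\}$, and the following holds. Label the root of a Poisson$(\la^{-2})$ Galton-Watson tree uniformly, and propagate labels with transition probabilities $\frac{1-\la}q+\la\mathbf 1\{i=j\}$. Then the conditional law of the root label, given the tree and the labels at depth $k$, converges in probability to the uniform law as $k\to\infty$.
\end{assumption}

By \cite{MSS}, Assumption~\ref{as} holds for $q=3,4$ and all sufficiently small $|\la|>0$. Two recent preprints prove it for $q=4$ and all $\la\in(0,1)$ \cite{OAI4}, and for $q=3$ and both signs of $\la$ at every degree \cite{OAI3}. In all of these cases with $q=4$ we have $\kappa(\la)>0$.

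Let $B$ be a standard Brownian motion. For $\theta\in\mathbb R$ define
\begin{equation}\label{eq:limit}
\Lambda_\theta=\max_{u\ge0}\Big\{\sqrt3\int_0^uB(v)\,dv+\frac34\theta u^2-\frac38\kappa(\la)u^4\Big\}.
\end{equation}
Almost surely $\Lambda_\theta>0$ and the maximum is attained at a unique point $u_\theta>0$ (Section~\ref{s:final}).

\begin{thm}\label{thm:main}
Let $q=4$, and let $\la$ satisfy Assumption~\ref{as} and $\kappa(\la)>0$. Let $G$ be drawn from the block model with parameters $d_n,\la_n$, where $\la_n\to\la$ and $n^{2/5}(d_n\la_n^2-1)\to\theta\in\mathbb R$. Then
\[
\big(n^{-1/5}\log\mathcal L_n(G),\ n^{2/5}\mathcal O_n(G)\big)\ \stackrel{d}{\longrightarrow}\ \big(\Lambda_\theta,\ 3u_\theta^2\big),
\]
and $n^{2/5}\,\E\,\mathcal O_n(G)\to3\,\E u_\theta^2<\infty$.
\end{thm}

The case $\theta=0$ includes fixed $a,b$ with $(a-b)^2=4(a+3b)$. There \cite{MSS} showed that two point correlations tend to zero, and we obtain their exact asymptotics. We also obtain the order of the best error exponent for testing.

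\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, for fixed vertices $u\ne v$,
\[
\E\Big(\P(\sig_u=\sig_v\mid G)-\frac14\Big)^2=\Big(\frac3{16}\E u_\theta^2+o(1)\Big)n^{-2/5}.
\]
For every $\beta\in(0,1)$, the smallest level of a test of $\mathcal G(n,\frac{d_n}n)$ against the block model with power at least $\beta$ is $\exp(-\Theta(n^{1/5}))$.
\end{cor}

\subsection{Comparison with three communities}

The next theorem shows that the exponents above do not occur for $q=3$.

\begin{thm}\label{thm:three}
Let $q=3$ and let $\la$ satisfy Assumption~\ref{as}. If $\la_n\to\la$ and $|d_n\la_n^2-1|=O(n^{-1/3})$, then for some constant $C$ and all large $n$,
\[
\E\log\mathcal L_n(G)\le(\log n)^C,\qquad \E\,\mathcal O_n(G)\le n^{-2/3}(\log n)^C .
\]
\end{thm}

For fixed parameters strictly below the weak recovery threshold, $\log\mathcal L_n$ converges without rescaling to a function of short cycle counts \cite{MNS15,MSS2}. The critical case is excluded there. Related results for the spiked Wigner model are in \cite{EKJ}. The closest results at a critical point are those of Du and Huang \cite{DH1,DH2} for the Sherrington-Kirkpatrick model. There the overlap has order $n^{-1/3}$, and its law is described through the edge of the spectrum by comparison with a spherical model. The limit \eqref{eq:limit} is of a different kind. It is a variational problem of the type that describes the inviscid Burgers equation with Brownian initial velocity \cite{Sinai,Bertoin}.

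{\em Open Problems.}
\begin{itemize}
\item Can a polynomial time test reach the level $\exp(-cn^{1/5})$ of Corollary~\ref{cor}?
\item What happens at $\la=\la_\star$? The heuristic of Section~\ref{s:heur} suggests a window of width $n^{-3/7}$. We do not address whether Assumption~\ref{as} holds all the way down to $\la_\star$.
\item What are the limit laws for $q=3$?
\end{itemize}

\section{Proof overview}

\subsection{Where the exponents come from}\label{s:heur}

This subsection is heuristic. Put $t=d\la^2$. On the tree, a small overlap $m$ solves $(t-1)m-\kappa m^3=0$. On $n$ vertices this equation acquires a random term $\frac2{\sqrt{3n}}B(m)$, in which the overlap itself is the time parameter. The three terms balance when $m\asymp n^{-1/5}$ and $t-1\asymp n^{-2/5}$. The perturbed equation has many solutions, and the posterior selects the one of largest likelihood, which gives \eqref{eq:limit}.

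\subsection{A model with two parameters}

Until Section~\ref{s:final} we take $q=4$ and work with a Poisson multigraph. Identify the labels with the four vectors $\tau\in\{\pm1\}^3$ satisfying $\tau_1\tau_2\tau_3=1$, so that $\tau\cdot\tau'=4\cdot\mathbf 1\{\tau=\tau'\}-1$. A uniform label has mean $0$ and covariance $I$. Its third moments are $\mathsf T_{ijk}=\mathbf 1\{i,j,k\text{ distinct}\}$.

Edges between $u\ne v$ arrive, as $t$ increases, at rate $(1+\la\sig_u\cdot\sig_v)/(\la^2n)$. Thus $d=t/\la^2$. We also observe $y_u(h)=h\sig_u+B_u(h)$, where the $B_u$ are independent Brownian motions in $\mathbb R^3$. Let $\FF_{t,h}$ be generated by the observations up to $(t,h)$. Let $\ell(t,h)$ be their log-likelihood ratio with respect to the null model, in which the rates are $1/(\la^2n)$ and $y_u=B_u$.

We write $\av{\cdot}$ for the average over independent samples $\sig^1,\sig^2,\dots$ (replicas) from the posterior. Given $\FF_{t,h}$, the true labeling has the law of a replica. For a finite set $S$ of replicas let
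\[
R_S=\frac1n\sum_u\bigotimes_{a\in S}\sig^a_u ,
\]
and let $R=R_{12}$, which is a $3\times3$ matrix. With $x_u=\av{\sig_u}$ and $c_{uv}=\av{\sig_u\cdot\sig_v}$, set
\[
Q=\av R=\frac1n\sum_ux_ux_u^{\top},\qquad m=\frac13\tr Q,\qquad N=|Q-mI|^2,\qquad V=\av{|R-Q|^2}.
\]
Here $|\cdot|$ is the Euclidean norm. Then $\av{|R|^2}=n^{-2}\sum_{u,v}c_{uv}^2=3m^2+N+V$. For $|S|\ge2$ and integers $j\ge1$,
\begin{equation}\label{eq:maj}
\av{|R_S|^{2j}}\lesssim\av{(\tr R)^{2j}}=n^{-2j}|\av{\sig^{\otimes2j}}|^2 .
\end{equation}
Indeed, the $2j$-th moment of the entry $(i_a)_{a\in S}$ is $n^{-2j}\sum_{u_1,\dots,u_{2j}}\prod_{a\in S}\av{\sig_{u_1,i_a}\cdots\sig_{u_{2j},i_a}}$; keep two factors and apply Cauchy-Schwarz. Posterior means are martingales in $t$ and in $h$. Hence $m$ and $\av{|R|^2}$ are submartingales, and by \eqref{eq:maj} the even moments of $|R|$ are increasing in $(t,h)$ up to constant factors.

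The standard filtering formulas give, with $\varphi(w)=(1+w)\log(1+w)-w$,
\begin{align}
\ell(t,h')-\ell(t,h)&=\frac{3n}2\int_h^{h'}m+\text{martingale},\label{eq:dh}\\
\ell(t',h)-\ell(t,h)&=\int_t^{t'}\frac1{\la^2n}\sum_{u<v}\varphi(\la c_{uv})+\text{martingale}.\label{eq:dt}
\end{align}
The first martingale is continuous with quadratic variation $3n\int m$. The second has jumps $\log(1+\la c_{uv})$ and variance $O(n\int\E\av{|R|^2})$. The integrand in \eqref{eq:dt} is $O(n\av{|R|^2})$, and it equals
\begin{equation}\label{eq:dt2}
\frac n4\av{|R|^2}+O\Big(1+\frac1n\sum_{u,v}|c_{uv}|^3\Big).
\end{equation}

\subsection{The steps of the proof}

In Section~\ref{s:cav} we add one vertex and expand its posterior to third order. This is the cavity method in the style of Talagrand \cite{Tal}, and it gives a finite graph version of the recursion of \cite{RSZ,MSS}. The new feature is that $R$ fluctuates, so the quadratic term no longer vanishes. It has size $V+N$.

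In Section~\ref{s:apriori} we bound all moments of $R$ and show that $V+N$ is negligible slightly below the window. Controlling $V$ by side information goes back to \cite{Mon,CKPZ,BM}, but the usual estimate loses a square root, which we cannot afford. Lemma~\ref{lem:thermal} removes this loss.

In Section~\ref{s:clt} we show that slightly below the window, $h\mapsto\ell(t,h)$ fluctuates like an integrated Brownian motion. In Section~\ref{s:hl} we carry this into the window with a Hopf-Lax formula. The Hamilton-Jacobi approach to inference is due to Mourrat \cite{Mou}, following Guerra \cite{Gue}. There it identifies the deterministic limit of $\ell/n$, whereas we apply it to the random function $\ell/n^{1/5}$.

\textbf{Notations:} We allow $\la=\la_n$ to converge to a value as in Theorem~\ref{thm:main}, and write $\kappa=\kappa(\la_n)$. Put
\[
\eps=n^{-1/5},\qquad K=\exp(\sqrt{\log n}),\qquad \ga=1-t,\qquad \ga_\pm=\max(\pm\ga,0).
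\]
We fix an arbitrary constant $\theta_0>0$, and assume $\frac12\le t\le1+\theta_0\eps^2$, $0\le h\le1$, and $n$ large. The constants $c,C>0$ and those implicit in $\lesssim$ do not depend on $n,t,h$. The letter $L$ denotes $(\log n)^C$. All of these may change from line to line. Note that $L\ll K^c$ and $K^C\ll n^c$. We write $\|X\|_p=(\E\av{|X|^p})^{1/p}$. An event holds \emph{with overwhelming probability} if it fails with probability $O(n^{-C})$ for every $C$.

\section{Expansion of the cavity equation}\label{s:cav}

Add a vertex with label $\tau$, keeping all rates unchanged. Let $\av\cdot_+$ be the posterior of the enlarged system. Overlaps still refer to the first $n$ vertices, and under $\av\cdot$ the labels $\tau^a$ are independent and uniform. Let $\E_0$ be the null expectation over the new observations, which are a multiset $\partial$ of neighbors and a Gaussian vector $y$. Their likelihood ratio is
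\[
W=e^{\tau\cdot y-3h/2}\,e^{-\frac{d\la}n\sum_u\tau\cdot\sig_u}\prod_{u\in\partial}(1+\la\tau\cdot\sig_u).
\]
Given $\FF_{t,h}$, they have density $Z=\av W$ with respect to the null law. Put $\tau^S=\bigotimes_{a\in S}\tau^a$, $\tR_{ab}=tR_{ab}+hI$, and $\tR_S=d\la^{|S|}R_S$ for $|S|\ge3$. Likewise put $\tQ=tQ+hI$ and $\tm=tm+h$. The Poisson and Gaussian generating functions give
\begin{equation}\label{eq:gen}
\E_0\prod_{a=1}^\nu W^a=\exp\Big(\sum_{S\subset[\nu],\,|S|\ge2}X_S\Big),\qquad X_S=\tau^S\cdot\tR_S .
\end{equation}
We give $R_S,\tR_S,X_S$ \emph{weight} $1$ if $|S|=2$ and weight $2$ if $|S|\ge3$. Accordingly we let
\[
\varrho=h+\max_{1\le|S|\le2}|R_S|+\max_{|S|\ge3}|R_S|^{1/2},
\]
where $S$ ranges over the subsets of a large enough fixed set of replicas.

\begin{lemma}\label{lem:exp}
Let $0\le j\le k$. There is a tensor valued polynomial $P_j$ of weight at most $3$ in the $\tR_S$, $S\subset[k+3]$, such that for every function $F$ of $\sig^1,\dots,\sig^k$ and the old observations,
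\[
\E\av{F\tau^{[j]}}_+=\E\av{FP_j}+O(\E\av{|F|\varrho^4}),\qquad\text{and}\qquad \E\av{|F|}_+\lesssim\E\av{|F|}.
\]
Up to a quadratic form in the $\tR_{ab}$ and terms of weight $3$, we have $P_0=1$ and $P_j=\tR_{[j]}$ for $j\ge2$.
\end{lemma}

\begin{proof}
Let $Y=\exp(C(1+|\partial|+|y|))$. Since $1+\la\tau\cdot\sig_u\ge c$, every fixed power of $W^{\pm1}$ or $Z^{\pm1}$ is at most $Y$ for suitable $C$. By Bayes' rule,
\[
\E\av{F\tau^{[j]}}_+=\E\,\E_0\big[Z^{1-k}\av{F\tau^{[j]}W^1\cdots W^k}\big],
\]
which gives the second bound. We claim that
\begin{equation}\label{eq:Z4}
\E_0[(Z-1)^4Y]\lesssim\av{\varrho^4}.
\end{equation}
It suffices to treat $e^{C|\partial|+w\cdot y}$ in place of $Y$, for a fixed vector $w$. With this factor, \eqref{eq:gen} becomes a bounded constant times $\exp(\sum_{S\neq\emptyset}X_S')$. Here $X_S'$ is multilinear in $(\tau^a)_{a\in S}$. It is $O(\varrho)$ for $|S|\le2$ and $O(\varrho^2)$ otherwise. Write $(Z-1)^4=\av{\prod_{a\le4}(W^a-1)}$ and expand the exponentials. A monomial that misses a replica cancels, and one that contains a replica exactly once averages to zero. The remaining monomials contain at least eight occurrences of the four replicas, so they are $O(\varrho^4)$. This proves \eqref{eq:Z4}.

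Let $\sum_{i=0}^3b_iZ^i$ be the cubic Taylor polynomial of $Z^{1-k}$ at $Z=1$. The remainder is $O((Z-1)^4Y)$, and by \eqref{eq:Z4} it contributes only to the error term. Write $Z^i=\av{W^{k+1}\cdots W^{k+i}}$ and apply \eqref{eq:gen}. We obtain the expansion with
\begin{equation}\label{eq:P}
P_j=\sum_{i=0}^3b_i\Phi_j(k+i),
\end{equation}
where $\Phi_j(\nu)$ is the part of weight at most $3$ of the average over the $\tau^a$ of $\tau^{[j]}\exp(\sum_{S\subset[\nu]}X_S)$. The last assertion holds because $\sum b_i=1$ and no $\tau^a$ can occur exactly once in a nonzero term.
\end{proof}

For a symmetric $3\times3$ matrix $Q$ define $\Gamma(Q)$ by
\[
\Gamma(Q)_{ii}=Q_{ii}^2-Q_{jj}Q_{kk}+Q_{ij}^2+Q_{ik}^2-Q_{jk}^2,\qquad \Gamma(Q)_{ij}=Q_{ij}(Q_{ii}+Q_{jj}-Q_{kk}),
\]
where $\{i,j,k\}=\{1,2,3\}$. Let $\mathsf J_{ijkl}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.

\begin{lemma}\label{lem:val}
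Substitute for each $\tR_S$ a symmetric tensor that depends only on $|S|$. Then $P_0=1$. If the value for $|S|=2$ is $Q$, the part of $P_2$ of weight $2$ is $-\Gamma(Q)$. If the values for $|S|=2,3,4$ are $mI,\alpha\mathsf T,\beta\mathsf J$, then
\[
P_2=\Big(m-\frac73m^3-4\alpha m+5\beta m\Big)I,
\]
and the parts of $P_3,P_4$ of weight $2$ are $(\alpha+3m^2)\mathsf T$ and $(\beta+m^2)\mathsf J$.
\end{lemma}

\begin{proof}
A nonzero term of $\Phi_j(\nu)$ involves at most three replicas outside $[j]$. So after the substitution $\Phi_j(\nu)$ is a polynomial in $\nu$ of degree at most $3$. Since $\sum_ib_iZ^{k+i}=Z+O((Z-1)^4)$, formula \eqref{eq:P} evaluates this polynomial at $\nu=1$.

In weight $2$, $\Phi_2$ receives $\frac12X_{12}^2$ and the $\nu-2$ terms $X_{1a}X_{a2}$. At $\nu=1$ these give
\[
\frac12\sum_{k,l,k',l'}\mathsf T_{ikl}\mathsf T_{jk'l'}Q_{kk'}Q_{ll'}-(Q^2)_{ij}=-\Gamma(Q)_{ij}.
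\]
The terms $3m^2\mathsf T$ and $m^2\mathsf J$ come from the three paths on three replicas and the three matchings on four.

In the last case $P_2$ is a multiple of $I$ by symmetry, so we compute its trace. Put $J_{ab}=\tau^a\cdot\tau^b$. The mean of $\prod J_{ab}$ is $3$, $6$, $21$ for a double, triple, quadruple edge. It is $3$ for a triangle or a $4$-cycle, $6$ for a triangle with one edge doubled, and $9$ for two double edges. With $p=\binom\nu2$, the mean of $\exp(m\sum_{a<b}J_{ab})$ is therefore
\[
1+\tfrac32pm^2+\Big(p+3\tbinom\nu3\Big)m^3+\Big(\tfrac78p+9\tbinom\nu3+\tfrac94\tbinom p2+9\tbinom\nu4\Big)m^4+O(m^5).
\]
Differentiating in $m$, dividing by $3p$ and setting $\nu=1$ gives $m-\frac73m^3$. The remaining terms of $\tr P_2$ are the $2(\nu-2)$ terms like $J_{12}X_{13}X_{123}$, of mean $6\alpha m$, and the $\binom{\nu-2}2$ terms like $J_{12}X_{34}X_{1234}$, of mean $15\beta m$.
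\end{proof}

That $\Gamma(mI)=0$ is the criticality of $q=4$. Away from multiples of the identity, the quadratic term has a favorable sign.

\begin{lemma}\label{lem:Gamma}
Let $Q$ be positive semidefinite, $m=\frac13\tr Q$ and $N=|Q-mI|^2$. Then $\frac12N\le\tr\Gamma(Q)\le\frac32N$ and $(Q-mI)\cdot\Gamma(Q)\ge c\,mN$.
\end{lemma}

\begin{proof}
Let $\alpha_i=Q_{ii}-m$ and $\beta_i=Q_{jk}$, so that $N=\sum_i(\alpha_i^2+2\beta_i^2)$. Direct calculation gives
\[
\tr\Gamma(Q)=\sum_i\Big(\frac32\alpha_i^2+\beta_i^2\Big),\qquad (Q-mI)\cdot\Gamma(Q)=\sum_i\big(3m\alpha_i^2+2\beta_i^2(m-3\alpha_i)\big).
\]
Scale to $m=1$. Then $-1\le\alpha_i\le2$ and $\beta_i^2\le Q_{jj}Q_{kk}\le(1-\alpha_i/2)^2$. The summand $3\alpha^2+2\beta^2(1-3\alpha)$ is affine in $\beta^2$. At the largest value of $\beta^2$ it equals $2(1-2\alpha)^2+\frac32\alpha^2(1-\alpha)$, which is positive on $[-1,2]$. So the summand vanishes only at $\alpha=\beta=0$, and near that point it is at least $\alpha^2+\beta^2$. Compactness finishes the proof.
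\end{proof}

For a $C^1$ function $F$ of finitely many overlaps, let $F^\sharp$ be the supremum of $|F|+|\nabla F|$ within distance $C/n$ of its argument. Including the new vertex in the overlaps changes them by $O(1/n)$. Since the $n+1$ vertices are exchangeable,
\begin{equation}\label{eq:exch}
\E\av{F(\tau^S-R_S)}_+=O(n^{-1}\E\av{F^\sharp}).
\end{equation}

\begin{lemma}\label{lem:rho}
For even $p\ge4$, $\|\varrho\|_p\lesssim\|R\|_p+h+n^{-1/4}$.
\end{lemma}

\begin{proof}
Let $j=p/2$. An overlap with $|S|=1$ is distributed as an average of i.i.d.\ centered vectors, so it is $O(n^{-1/2})$ in every $L^p$. Let $r$ be an entry of $R_S$ with $|S|\ge3$. Apply \eqref{eq:exch} and Lemma~\ref{lem:exp} with $F=|r|^{j-2}r$. Apart from $(d\la^{|S|}-1)r$, every term that multiplies $F$ is $O(h^2+\max_{S'}|R_{S'}|^2)$. By H\"older's inequality and \eqref{eq:maj},
\[
(1-d\la^{|S|})\|r\|_j^j\lesssim\|r\|_j^{j-1}\big(\|R\|_p^2+h^2+n^{-1}\big)+n^{-1}(\|r\|_j+n^{-1})^{j-2}.
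\]
As $d|\la|^3=t|\la|\le1-c$, this gives $\|r\|_j\lesssim\|R\|_p^2+h^2+n^{-1/2}$.
\end{proof}

\begin{prop}\label{prop:cav}
For each $k$ there are matrix valued homogeneous polynomials $\Pi_2,\Pi_3$ of degrees $2,3$ in $h$ and finitely many $R_{ab}$, with bounded coefficients, such that for every $C^1$ function $F$ of $(R_{ab})_{a<b\le k}$,
\[
\E\av{F\,(hI-\ga R_{12}+\Pi_2+\Pi_3)}=O\big(\E\av{|F|\varrho^4}+n^{-1}\E\av{F^\sharp}\big).
\]
If all $R_{ab}$ equal $Q$, then $\Pi_2=-\Gamma(\tQ)$. If they all equal $mI$, then $\Pi_3=-(\kappa+O(|\ga|))\tm^3I$.
\end{prop}

\begin{proof}
By \eqref{eq:exch} with $S=\{1,2\}$ and Lemma~\ref{lem:exp}, $\E\av{F(P_2-R_{12}P_0)}$ is bounded by the stated error. The part of weight $1$ is $\tR_{12}-R_{12}=hI-\ga R_{12}$. Call the part of weight $2$ $\Pi_2$. The part of weight $3$ consists of a cubic polynomial in $h$ and the $R_{ab}$, and of products of an entry of some $\tR_{ab}$ with an entry of some $\tR_S$, $|S|\in\{3,4\}$.

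For each such product apply \eqref{eq:exch} and Lemma~\ref{lem:exp} again, with this $S$ and the test function $F\tR_{ab}$. Within the same error, $(1-d\la^{|S|})R_S$ may be replaced by the quadratic form in $P_{|S|}$. This defines $\Pi_3$. If all $R_{ab}=mI$, the replacement amounts to taking
\[
\alpha=\frac{3t\la}{1-t\la}\tm^2,\qquad \beta=\frac{t\la^2}{1-t\la^2}\tm^2
\]
in Lemma~\ref{lem:val}. At $t=1$ this gives \eqref{eq:kappa}.
\end{proof}

\section{Apriori estimates of the overlap}\label{s:apriori}

\subsection{The input from the tree}

This is the only place where Assumption~\ref{as} is used.

\begin{lemma}\label{lem:tree}
For every $\eta>0$ there is $h_0>0$ such that, uniformly in $t$ and $h\le h_0$, we have $m\le\eta$ with overwhelming probability.
\end{lemma}

\begin{proof}
Revealing all labels at distance at least $k$ from a vertex $u$ can only increase $\E|x_u|^2$. The number of hidden labels is then tight, and $\sum_v\sig_v=o(n)$ with high probability. So absent edges contribute a factor $1+o(1)$ to the posterior of the hidden labels. By local convergence, for $t\to1$ the resulting second moment tends to the one on the tree of depth $k$ with side information $h$. The latter is continuous in $h$, and at $h=0$ it is small for large $k$. By monotonicity in $t$, we get $\E m(t,2h_0)\le\eta/2$ for some $h_0>0$ and all our $t$.

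By \eqref{eq:dh} and the submartingale property, for $h\le h_0$,
\[
m(t,h)\le\frac2{3nh_0}\E\big[\ell(t,2h_0)-\ell(t,h_0)\mid\FF_{t,h}\big],
\]
and the right side has mean at most $\eta/2$. It remains to note that $\|\ell-\E\ell\|_p\lesssim\sqrt n$ for every $p$, by Poisson, Gaussian and bounded difference concentration. Indeed, an edge changes $\ell$ by $O(1)$, the function $\ell$ is $O(\sqrt n)$-Lipschitz in $y$, and one label changes $\E[\ell\mid\sig]$ by $O(1)$.
\end{proof}

\subsection{Fluctuations under the posterior}

For even $p\ge0$ let $\Theta_p=\E[m^pV+\av{|R-Q|^{p+2}}]$.

\begin{lemma}\label{lem:thermal}
Let $1/n\le H\le H'\le1$, and let $r$ be the value of $\|R\|_{p+1}$ at $(t,H')$. Then
\[
\int_{H/2}^H\Theta_p\,dh\le\frac{L\,r^{p+1}}n .
\]
\end{lemma}

\begin{proof}
Put $\delta=\sig-x$. Then $R_{12}-Q=\check R+A^1+(A^2)^\top$, where $\check R=\frac1n\sum_u\delta_u^1(\delta_u^2)^\top$ and $A^a=\frac1n\sum_u\delta^a_ux_u^\top$.

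\emph{The term $\check R$.} Let $v_i=n^{-i-1}|\Cov(\sig^{\otimes i},\sig)|^2$, where the covariance is under the posterior. As a process in $h$, the martingale $n^{-i/2}\av{\sig^{\otimes i}}$ has squared norm $\av{(\tr R)^i}$ and quadratic variation $n\int v_i$. With $m^*=\sup_{h\le H}m$, the Burkholder-Davis-Gundy and Doob inequalities in Hilbert space give
\[
\Big\|n\int_0^Hv_i\Big\|_{(p+1)/i}\lesssim r^i\quad(1\le i\le p+1),\qquad\|m^*\|_{p+1}\lesssim r .
\]
Argue as in \eqref{eq:maj}, and then expand $p+1$ of the factors $\delta=\sig-x$. This gives
\[
\av{|\check R|^{p+2}}\lesssim n^{-p-2}|\av{\delta^{\otimes(p+2)}}|^2\lesssim\sum_{i=1}^{p+1}m^{p+1-i}v_i .
\]
Also $\av{|\check R|^2}\lesssim v_1=\av{(\tr\check R)^2}$, and $v_1^{p/2+1}\lesssim\av{|\check R|^{p+2}}$. By H\"older's inequality,
\begin{equation}\label{eq:good}
\int_0^H\E\Big[(m^*)^pv_1+v_1^{p/2+1}+\av{|\check R|^{p+2}}\Big]dh\lesssim\frac{r^{p+1}}n .
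\end{equation}

\emph{The term $A$.} Fix $h\in[H/2,H]$. Jointly with the observations, $A^1$ has the law of $T-\E[T\mid\FF_{t,h}]$, where $T=\frac1n\sum_u\sig_ux_u(h)^\top$ involves the true labels. So for every $\FF_{t,h}$-measurable $\widehat T$,
\begin{equation}\label{eq:est}
\E\av{m^p|A^1|^2+|A^1|^{p+2}}\lesssim\E\big[m^p|T-\widehat T|^2+|T-\widehat T|^{p+2}\big].
\end{equation}
We build $\widehat T$ by testing each increment of $x$ against the side information that arrives after it. Let $h_j=(1-2^{-j})h$, $J=\lceil10\log_2n\rceil$ and $\Delta_j=x(h_j)-x(h_{j-1})$. Note that $x(0)=0$ by symmetry. Set
\[
\widehat T=\sum_{j=1}^J\frac1n\sum_u\frac{y_u(h)-y_u(h_j)}{h-h_j}\Delta_{j,u}^\top .
\]
Then $\widehat T-T$ is the sum of $-\frac1n\sum_u\sig_u(x_u(h)-x_u(h_J))^\top$ and of $J$ noise terms. Given $\FF_{t,h_j}$, the entries of the $j$-th noise term are centered Gaussians of variance at most $|\Delta_j|^2/(n^2(h-h_j))$.

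The quadratic variation of $x$ is $n^2\int v_1$. Apply the exponential martingale inequality to each coordinate, with a union bound over dyadic values of its quadratic variation. With overwhelming probability, $|\Delta_j|^2\le L(n^2\int_{h_{j-1}}^{h_j}v_1+n^{-100})$, and similarly for $x(h)-x(h_J)$. Since $h-h_j=h_j-h_{j-1}$, with overwhelming probability
\[
|T-\widehat T|^2\le L\sum_{j=1}^J\bar v_j(h)+n^{-8},
\]
where $\bar v_j(h)$ is the average of $v_1$ over $[h_{j-1},h_j]$. The exceptional event is negligible in \eqref{eq:est}, since $\widehat T$ has polynomially bounded moments. By Jensen's inequality, $\int_{H/2}^H\bar v_j(h)^b\,dh\lesssim\int_0^Hv_1^b$ for $b\ge1$. The lemma follows from \eqref{eq:good}. The term $n^{-8}$ is harmless because $r\gtrsim\E\av{|R|^2}\ge1/n$.
\end{proof}

\subsection{Moments of the overlap}

\begin{prop}\label{prop:mom}
For every even $p\ge2$ there is $C_p$ such that the following holds. Let $\omega\le n^{-1/10}$ and $H=\omega(\ga_++\omega^2)$. Suppose that
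\begin{equation}\label{eq:adm}
\min(nH^2/\omega,\ nH\omega)\ge(\log n)^{C_p},\qquad\text{and either $p=2$ or }\omega\ge n^{-1/4}.
\end{equation}
Then $\|R\|_p\lesssim\omega$ for all $h\le H$.
\end{prop}

\begin{proof}
Take the trace in Proposition~\ref{prop:cav} with $F=\prod_{j=1}^p\frac13\tr R_{2j+1,2j+2}$, so that $\av F=m^p$. Expand $F\tr(\Pi_2+\Pi_3)$ around the point where all $R_{ab}=Q$. The linear term has posterior mean zero, and the remainder has expectation $O(\Theta_p+h^{p+2})$. At that point, Lemma~\ref{lem:Gamma} gives
\[
\tfrac13\tr(\Pi_2+\Pi_3)\le-cN-(\kappa+O(|\ga|))\tm^3+C(m+h)^2\sqrt N\le-\kappa m^3+C(|\ga|m^3+m^4+h).
\]
By Lemma~\ref{lem:rho}, $\E\av{|F|\varrho^4}\lesssim\E m^{p+4}+\Theta_p+h^{p+4}+n^{-(p+4)/4}$. Lemma~\ref{lem:tree}, with $\eta$ small, lets us absorb $\E m^{p+4}$ and $\ga_+\E m^{p+3}$. Thus for $h\le h_0$,
\begin{equation}\label{eq:key}
\ga_+\E m^{p+1}+\E m^{p+3}\lesssim h\E m^p+\ga_-\E m^{p+1}+\Theta_p+h^{p+2}+n^{-\frac{p+4}4}+\frac1n\E\av{(|R|+n^{-1})^{p-1}}.
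\end{equation}

Now regard $\omega=\omega(H)$ as a function of $H\in(0,h_0]$. Condition \eqref{eq:adm} is preserved when $H$ increases, and $\omega(2H)\le2\omega(H)$. Let $r(H)$ and $\bar m(H)$ be the $L^{p+1}$ norms of $R$ and $m$ when $h$ is uniform on $[H/2,H]$. We show by downward induction over dyadic scales that $r(H)\le C_0\,\omega(H)$ whenever \eqref{eq:adm} holds. This is trivial for $H\ge h_0/2$ if $C_0$ is large.

Suppose it holds for $2H$. By Lemma~\ref{lem:thermal}, averaged over $H'\in[H,2H]$, the average of $\Theta_p$ on $[H/2,H]$ is at most $L(2C_0\omega)^{p+1}/(nH)$. If $C_p$ is large this is $o(\min(H\omega^p,\omega^{p+2}))$. In particular $r(H)\lesssim\bar m+\omega$, with a constant independent of $C_0$.

Condition \eqref{eq:adm} also gives $n^{-1}\le H\omega$ and $n^{-(p+4)/4}\lesssim H\omega^p$. If $\ga<0$ it gives $\omega\gg\eps$, so that $\ga_-=o(\omega^2)$. Averaging \eqref{eq:key} and using Jensen's inequality, we get
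\[
\bar m^{p+1}(\ga_++\bar m^2)\lesssim H(\bar m+\omega)^p+o(\omega^2)\bar m^{p+1}.
\]
Hence $\bar m\lesssim\omega$, again with a constant independent of $C_0$. This closes the induction. The proposition follows from the bound on $r(2H)$ and monotonicity in $h$.
\end{proof}

\subsection{Estimates near the threshold}

From now on we use the coordinates
\[
t=1+s\eps^2,\qquad h=z\eps^3,\qquad(s,z)\in\DD=[-K,\theta_0]\times[0,2K^2],
\]
and we set $M=m/\eps$ and $f(s,z)=\frac23\eps\,\ell(t,h)$. On the edge $s=-K$ we write $z=Ku$, and we define $\mu=\mu(u)\in[0,u]$ by
\begin{equation}\label{eq:mu}
K\mu+\kappa\mu^3=Ku .
\end{equation}
Proposition~\ref{prop:mom} and Lemma~\ref{lem:rho} give, for every fixed $p$,
\begin{equation}\label{eq:bounds}
\|\varrho\|_p\lesssim K^{2/3}\eps\ \text{ on }\DD,\qquad\|\varrho\|_p\lesssim(\mu+K^{-1})\eps\ \text{ if }s=-K,\qquad\|\varrho\|_p\le L\eps\ \text{ if }z=0 .
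\end{equation}
For $h=0$ and $K\eps^2\le\ga\le\frac12$ the proposition gives $\|R\|_2\le L\max((n\ga^2)^{-1},(n\ga)^{-1/2})$. Integrate this in \eqref{eq:dt}, using monotonicity for $t\le\frac12$. We find $\E\ell(1-K\eps^2,0)\le L/(K^3\eps)$. Since $\E e^{-\ell}\le1$,
\begin{equation}\label{eq:norm}
\E|f(-K,0)|\lesssim K^{-2}.
\end{equation}

\begin{lemma}\label{lem:iso}
On $\DD$ we have $\E N\lesssim\E V+n^{-2/3}$. If $s=-K$ and $u\ge1/(2K)$, then
\[
K\eps^3\,\E\frac{(M-\mu)^2}{M+\mu}\lesssim\E V+n^{-2/3}.
\]
\end{lemma}

\begin{proof}
Let $a\ge n^{-1/3}$, so that $h,|\ga|=o(a)$. Let $F=F(R_{34})$ satisfy $|\nabla^jF(R)|\lesssim(a+|R|)^{-j}$ for $j=0,1,2$. Considering separately whether or not $|R-Q|\le(a+|Q|)/2$, we get
\[
|F(R)-F(Q)|\lesssim\min\Big(1,\frac{|R-Q|}{a+m}\Big),\qquad|\av F-F(Q)|\lesssim\frac V{(a+m)^2}.
\]
It follows that $\av{F\Pi_2}=-F(Q)\Gamma(\tQ)+O(V)$ and $\ga\av{FR_{12}}=\ga F(Q)Q+O(V)$. By \eqref{eq:bounds}, replacing $F\Pi_3$ by $-\kappa m^3F(Q)I$ costs at most $K^C(\eps^2\|R-mI\|_2+\eps^4)$ in expectation. This is $O(n^{-1/10}\E[V+N]+n^{-2/3})$. The error in Proposition~\ref{prop:cav} is $O(n^{-2/3})$. Therefore
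\begin{equation}\label{eq:F}
\E\big[F(Q)\big(\ga Q+\Gamma(\tQ)+\kappa m^3I\big)-h\av FI\big]=O\big(\E V+n^{-1/10}\E N+n^{-2/3}\big).
\end{equation}

First let $a=n^{-1/3}$. In the $(i,j)$ entry of \eqref{eq:F}, take for $F$ the $(i,j)$ entry of the traceless matrix $(R-\frac13(\tr R)I)/\sqrt{a^2+|R|^2}$, and sum over $i,j$. The multiples of $I$ drop out and the term with $\ga$ is $o(N)$. By Lemma~\ref{lem:Gamma}, the term with $\Gamma$ is at least $cmN/(a+m)$. This is at least $cN-Ca^2$, since $N\lesssim m^2$. The first claim follows.

Next let $a=\mu\eps$, so that $h=\ga a+\kappa a^3\le a^2$. Take $F=(\frac13\tr R-a)/\sqrt{a^2+|R|^2}$ and take the trace of \eqref{eq:F}. Here $\tr\Gamma(\tQ)=O(N)$ and $h\av F=hF(Q)+O(V)$. Since $(m-a)(\ga m+\kappa m^3-h)\ge\ga(m-a)^2$, the second claim follows.
\end{proof}

We combine this with Lemma~\ref{lem:thermal} for $p=0$ and with \eqref{eq:bounds}. Summing over dyadic ranges of $h\ge1/n$, and using \eqref{eq:bounds} for smaller $h$, we get
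\begin{equation}\label{eq:VD}
\iint_\DD\E[V+N]\,ds\,dz\le K^C\eps^3 .
\end{equation}
On the edge $s=-K$, for $1/K\le U\le2K$, we get
\begin{equation}\label{eq:VK}
\frac1U\int_{U/2}^U\E[V+N]\,du\le\frac{L\eps^3}K,\qquad\frac1U\int_{U/2}^U\E|M-\mu|\,du\le\frac{L\sqrt U}K .
\end{equation}
Finally, if $L_0$ is any fixed power of $\log n$, then
\begin{equation}\label{eq:conc}
\|R-u\eps I\|_2\lesssim K^{-c}\eps\qquad\text{for $s=-K$ and all }u\le L_0 .
\end{equation}
Indeed, \eqref{eq:VK} and the moment bounds give $\int_0^{2L_0}\|R/\eps-uI\|_2^2\,du\le K^{-1/3}$. Both $\E\av{|R|^2}$ and $\E M$ increase with $u$. Comparing them with their averages over adjacent intervals of length $K^{-1/6}$ gives $\E\av{|R/\eps|^2}\le3u^2+K^{-c}$ and $\E M\ge u-K^{-c}$. These imply \eqref{eq:conc}.

\section{Normal approximation below the window}\label{s:clt}

In this section $s=-K$. Define
\[
\Psi(u)=f(-K,Ku)-K\int_0^u\mu,\qquad D(u)=K(M-\mu).
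\]
By \eqref{eq:dh}, $\Psi(u)-\Psi(0)-\int_0^uD$ is a continuous martingale. Its quadratic variation on $[0,2K]$ has mean at most $K^C\eps$, so it is negligible in all estimates below. The next lemma is an approximate Gaussian integration by parts formula for $D$.

\begin{lemma}\label{lem:stein}
Let $L_0$ be a fixed power of $\log n$. There is a function $e\ge0$ with $\int_0^{L_0}e\lesssim K^{-c}$ such that the following holds. Let $u_1,\dots,u_r\le u\le L_0$ and $g=g(\Psi(u_1),\dots,\Psi(u_r))$, where $r$, the function $g$ and its first two derivatives are bounded. Then
\[
\Big|\E[gD(u)]-\frac23\sum_{j=1}^ru_j^2\,\E[\partial_jg]\Big|\lesssim e(u).
\]
\end{lemma}

\begin{proof}
For $u\le1/K$ we may take $e=1$, by \eqref{eq:bounds}. For larger $u$ we prove the bound with $e(u)=K^{-c}+\eps^{-3}\E[V+N]$, which suffices by \eqref{eq:VK}.

Add a vertex as in Section~\ref{s:cav}. Let $Z$ and $Z_j$ be its normalizing factors at the side information levels $u$ and $u_j$. The log-likelihood ratio at level $u_j$ increases by $\log Z_j$. Let $g_+$ be $g$ evaluated at the points $\Psi(u_j)+\frac23\eps\log Z_j$. It is symmetric in the $n+1$ vertices. Hence
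\begin{equation}\label{eq:sym}
\E[g_+\xi]=O(1/n),\qquad\text{where }\xi=\tfrac13\av{\tau^1\cdot\tau^2-\tr R_{12}}_+\text{ at level }u .
\end{equation}
By \eqref{eq:Z4} and \eqref{eq:bounds}, the variables $Z-1$, $Z_j-1$ and $\log Z_j$ have $L^4$ norm at most $L\eps$, and $\|\log Z_j-Z_j+1\|_2\le L\eps^2$. Lemma~\ref{lem:exp} with four replicas gives $\E|\av\tau_+|^4\le L\eps^2$, and so $\|\xi\|_2\le L\eps$.

\emph{The term $\E[g\xi]$.} Repeat the proof of Proposition~\ref{prop:cav} with $F=g$, which Lemma~\ref{lem:exp} allows. The second use of exchangeability in that proof requires $g_+$ in place of $g$. The extra error is at most
\[
\|g_+-g\|_2\,\big\|\av{\tR_{ab}\otimes(\tau^S-R_S)}_+\big\|_2\le L\eps^2\cdot K^{-c}\eps .
\]
Here we replaced $\tR_{ab}$ by $u\eps I$ using \eqref{eq:conc}, and used $|\av{\tau^S}_+|\lesssim|\av\tau_+|^2$. Next, $\av{\tr\Pi_2}=O(V+N)$ by Lemma~\ref{lem:Gamma}, and $\Pi_3$ is evaluated by \eqref{eq:conc}. Since $h-\ga m=K\eps^3(u-M)$, we obtain from \eqref{eq:mu}
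\begin{equation}\label{eq:s1}
\E[g\xi]=\eps^3\E\big[g\,(K(u-M)-\kappa u^3)\big]+O(\eps^3e(u))=-\eps^3\E[gD(u)]+O(\eps^3e(u)).
\end{equation}

\emph{The term $\E[(g_+-g)\xi]$.} By Taylor's theorem this equals $\frac23\eps\sum_j\E[\partial_jg\cdot\xi(Z_j-1)]+O(L\eps^4)$. We compute the conditional mean of $\xi(Z_j-1)$ given the old observations, with an error $O(K^{-c}\eps^2)$ in $L^1$.

By \eqref{eq:conc} we may replace $\frac13\av{\tr R_{12}}_+$ in $\xi$ by $u\eps$. This constant contributes $u\eps\,\E_0[(Z-1)(Z_j-1)]=O(L\eps^3)$. In the other part of $\xi$, we use $Z|\av\tau_+|^2=|\av{\tau W}|^2-Z(Z-1)|\av\tau_+|^2$, where the second term contributes $O(L\eps^3)$. As in \eqref{eq:gen}, what remains is
\[
\tfrac13\E_0\big[|\av{\tau W}|^2(Z_j-1)\big]=\tfrac13\big\langle\tau^1\cdot\tau^2\,e^{X_{12}}\big(e^{X_{13}+X_{23}+X_{123}}-1\big)\big\rangle .
\]
Here replica $3$ is drawn from the posterior at level $u_j$, and the value of $h$ in $X_{13},X_{23}$ is the one at that level.

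Each of the pairs $(\sig^1,\sig^3)$ and $(\sig^2,\sig^3)$ has the law of two replicas at level $u_j$. Writing $c'_{vw}$ for the correlations at that level, $\E\av{|R_{123}|^2}=n^{-2}\sum\E c_{vw}^2c'_{vw}\le L\eps^3$. This follows from Cauchy-Schwarz and $n^{-2}\sum c_{vw}^4=\av{|R_{1234}|^2}$. So up to $O(L\eps^{5/2})$, the only term that survives the average over the $\tau^a$ is $\frac13\tau^1\cdot\tau^2X_{13}X_{23}$. It gives $\frac13\av{\tr\tR_{13}\tR_{32}}$, which is $u_j^2\eps^2+O(K^{-c}\eps^2)$ by \eqref{eq:conc}. Therefore
\[
\E[(g_+-g)\xi]=\tfrac23\eps^3\sum_ju_j^2\E[\partial_jg]+O(K^{-c}\eps^3).
\]
Together with \eqref{eq:sym} and \eqref{eq:s1}, this proves the lemma.
\end{proof}

\begin{prop}\label{prop:clt}
The process $\Psi$ converges in law, uniformly on compact sets, to $\frac2{\sqrt3}\int_0^uB$. Moreover, $\E\sup_{[0,U]}|\Psi|\lesssim U^{7/4}$ for $1\le U\le2K$.
\end{prop}

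\begin{proof}
Fix $u_1\le\dots\le u_r$ and real numbers $a_1,\dots,a_r,a$. For $u\ge u_r$ let $\chi(u)=\E\exp(i\sum_ja_j\Psi(u_j)+ia\Psi(u))$. By It\^o's formula and Lemma~\ref{lem:stein},
\[
\chi'(u)=-\frac23a\Big(\sum_ja_ju_j^2+au^2\Big)\chi(u)
\]
up to an error whose integral over a compact set tends to zero. The limit process satisfies this equation exactly, because $\frac43\E[B(u)\int_0^vB]=\frac23v^2$ for $v\le u$. By \eqref{eq:norm} and induction on $r$, the finite dimensional laws converge.

By \eqref{eq:VK}, $\E\int_0^U|D|\le LU^{3/2}$. This gives the maximal inequality for $U\ge L_0$, where $L_0$ is a suitable power of $\log n$. For $1\le U\le L_0$ let $\psi(x)=\sqrt{1+x^2}-1$. Apply It\^o's formula and Lemma~\ref{lem:stein} with $g=\psi'((\Psi(u)-\Psi(v))/U^{3/2})$. After enlarging $e$ to include the It\^o term, we get for $v\le u\le U$
\[
\E\,\psi\Big(\frac{\Psi(u)-\Psi(v)}{U^{3/2}}\Big)\lesssim\frac{(u-v)^2}{U^2}+\int_v^ue .
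\]
Sum this over the $2^l$ dyadic subintervals of $[0,U]$ and use Jensen's inequality. The largest increment at level $l$ then has mean $O(U^{3/2}(2^{-l}+K^{-c})^{1/2})$. We chain over the levels $l\le2\log_2K$. Inside the finest intervals we use $|D|\le K(M+U)$ and $\E\sup_{u\le U}M\lesssim U$, which follows from Doob's inequality. The largest oscillation there has mean $O(U^2/K)=o(1)$. This proves tightness and gives $\E\sup_{[0,U]}|\Psi|\lesssim U^{3/2}$.
\end{proof}

\section{Entering the critical window}\label{s:hl}

\begin{prop}\label{prop:hl}
Let $\theta$ lie in a compact subset of $(-\infty,\theta_0)$. With probability at least $1-O(K^{-c})$,
\[
f(\theta,0)=\max_{0\le z\le K^2}\Big\{f(-K,z)-\frac{z^2}{2(K+\theta)}\Big\}+O(n^{-c}).
\]
\end{prop}

\begin{proof}
We show that $f$ nearly solves $\partial_sf=\frac12(\partial_zf)^2$ and is nearly convex in $z$. Then we follow characteristics.

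\emph{Step 1: estimates in mean.} Define $E_1,E_2$ by
\[
f(s,z)=f(s,0)+\int_0^zM\,dz'+E_1(s,z)=f(-K,z)+\int_{-K}^s\frac{M^2}2\,ds'+E_2(s,z).
\]
By Cauchy-Schwarz and \eqref{eq:bounds},
\begin{equation}\label{eq:c3}
n^{-2}\sum_{u,v}\E|c_{uv}|^3\le\|R\|_2\|R_{1234}\|_2\le K^C\eps^3 .
\end{equation}
So \eqref{eq:dh}--\eqref{eq:dt2} and \eqref{eq:VD} give $\E\iint_\DD(|E_1|+|E_2|)\le K^Cn^{-1/10}$. They also give
\begin{equation}\label{eq:lip}
\E|f(p)-f(p')|\le K^C(|p-p'|+n^{-1/10})\qquad(p,p'\in\DD).
\end{equation}

Let $p\le p'$ coordinatewise, and let $x,x'$ be the posterior means at these points. Then $|x'|^2\ge|x|^2+2x\cdot(x'-x)$, and $x\cdot(x'-x)$ is a conditional expectation of $x\cdot(\sig-x)$. Hence
\begin{equation}\label{eq:mono}
\E(M(p)-M(p'))_+\lesssim\eps^{-1}(\E V(p))^{1/2}.
\end{equation}
By \eqref{eq:VD}, the right side has integral at most $K^Cn^{-1/10}$ over $\DD$.

Let $\eta=n^{-1/100}$ and $\DD'=[-K,\theta]\times[0,K^2]$. For a shift $b\in[0,2\eta]^2$, the integral over $\DD'$ of $\E M(p+b)-\E M(p)$ reduces to boundary terms, so it is at most $K^C\eta$. By \eqref{eq:mono} the same bound holds for $\E|M(p+b)-M(p)|$. Interpolating with the third moment, we obtain
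\begin{equation}\label{eq:shift}
\E\iint_{\DD'}(M(p+b)-M(p))^2\,dp\le K^C\eta^{1/2}.
\end{equation}

\emph{Step 2: smoothing.} Let the random shift $b$ be the sum of two independent vectors. The first is $\eta$ times a vector with a fixed smooth density supported in $[0,1]^2$. The second is uniform on $\{0\}\times[0,\eta]$. For a function $X$ let $\overline X(p)$ be the average of $X(p+b)$ over $b$. Put $r=\frac12(\overline{M^2}-\overline M^2)\ge0$ and $\zeta=n^{-1/20}$. We claim that with probability $1-O(K^{-c})$, everywhere on $\DD'$,
\begin{equation}\label{eq:hj}
\big|\partial_s\bar f-\tfrac12(\partial_z\bar f)^2-r\big|\le K\zeta,\qquad-\zeta\le\partial_z\bar f\le K^{3/4},\qquad\partial_z^2\bar f\ge-\zeta,
\end{equation}
and moreover $\iint_{\DD'}r\le\eta^{1/3}$.

Indeed, the first two derivatives of $\overline{E_1},\overline{E_2}$ are $O(\eta^{-4}\iint_\DD(|E_1|+|E_2|))$. Because of the second part of $b$,
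\[
\partial_z\overline M\ge-C\eta^{-3}\iint(M(s,z)-M(s,z+\eta))_+\,ds\,dz .
\]
If $p_*$ is the upper right corner of $\DD$, then $\overline M\le M(p_*)+C\eta^{-2}\iint_\DD(M(p)-M(p_*))_+\,dp$, and $\E M(p_*)\lesssim K^{2/3}$. The claim now follows from Step 1 and Markov's inequality, using \eqref{eq:shift} for $r$.

\emph{Step 3: characteristics.} Work on this event, and let $\bar S=\max_{z\le K^2}\{\bar f(-K,z)-z^2/(2(K+\theta))\}$. Along any path $z(s)$, \eqref{eq:hj} gives
\begin{equation}\label{eq:path}
\frac d{ds}\bar f(s,z(s))=\frac12(\partial_z\bar f+\dot z)^2-\frac12\dot z^2+r+O(K\zeta).
\end{equation}
Taking straight segments that end at $(\theta,0)$, we get $\bar f(\theta,0)\ge\bar S-O(n^{-c})$.

For the reverse bound, let $w=\eta^{1/4}$. Solve $\dot z=-\partial_z\bar f(s,z)$ backwards from $z(\theta)=z_0\in[w,2w]$. By the second bound in \eqref{eq:hj}, the solution stays in $[0,K^2]$. By the third, $\partial z(s)/\partial z_0=\exp(\int_s^\theta\partial_z^2\bar f)\ge\frac12$. Thus the average over $z_0$ of $\int r(s,z(s))\,ds$ is at most $2\eta^{1/3}/w\le n^{-c}$. For a suitable $z_0$, \eqref{eq:path} and Cauchy-Schwarz give
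\[
\bar f(\theta,z_0)\le\bar f(-K,z(-K))-\frac{(z(-K)-z_0)^2}{2(K+\theta)}+O(n^{-c}).
\]
Since $z_0\le2w$, it follows that $\bar f(\theta,0)\le\bar S+O(n^{-c})$.

\emph{Step 4: removing the smoothing.} By \eqref{eq:lip}, with probability $1-n^{-c}$ we have $|\bar f-f|\le n^{-c}$ at $(\theta,0)$ and on a grid of mesh $\sqrt\eta$ in $\{-K\}\times[0,K^2]$. Between grid points, $\bar f$ varies by $O(n^{-c})$ because of \eqref{eq:hj}. With probability $1-n^{-c}$ so does $f$, by Doob's inequality for $M(-K,\cdot)$ and $E_1(-K,\cdot)$.
\end{proof}

Let $Y_s=\eps^{-2}\av{|R|^2}$, evaluated at $(s,0)$.

\begin{cor}\label{cor:poisson}
The finite dimensional laws of $\theta\mapsto\frac32f(\theta,0)$ converge to those of $\theta\mapsto\Lambda_\theta$. For each $\theta$, the variables $Y_\theta$ are uniformly integrable in $n$. Both statements also hold along sequences $\theta_n\to\theta$.
\end{cor}

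\begin{proof}
By \eqref{eq:mu}, the maximum in Proposition~\ref{prop:hl} equals
\[
\max_{0\le u\le K}\Big\{\Psi(u)+\frac{K\theta}{K+\theta}\cdot\frac{u^2}2-\kappa\int_0^u\mu^3\Big\}.
\]
Let $\hat u_\theta$ be its largest maximizer. We have $\int_0^u\mu^3\gtrsim\min(u^4,Ku^2)$. Compare with the value at $u=0$, and apply the maximal inequality of Proposition~\ref{prop:clt} on dyadic intervals. This gives
\begin{equation}\label{eq:tail}
\P(\hat u_\theta>U)\lesssim U^{-9/4}\qquad(1\le U\le\sqrt K).
\end{equation}
So the maximizer is tight. Since $\int_0^u\mu^3\to u^4/4$ locally uniformly, the first claim follows from Proposition~\ref{prop:clt}. Recall that $\theta_0$ was arbitrary.

By \eqref{eq:dt}, \eqref{eq:dt2} and \eqref{eq:c3}, $f(\theta+1,0)-f(\theta,0)=\frac16\int_\theta^{\theta+1}Y_s\,ds+O(n^{-c})$ in $L^1$. Outside an event of probability $O(K^{-c})$ we therefore have $\hat u_{\theta+1}\le\sqrt K$ and $\int_\theta^{\theta+1}Y_s\,ds\lesssim1+\hat u_{\theta+1}^2$. The exceptional event contributes $o(1)$ to the mean, because $\|Y_s\|_2\le L$ by \eqref{eq:bounds}. By \eqref{eq:tail}, the integral is uniformly integrable. So is $Y_\theta$, which is at most a conditional expectation of the integral.
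\end{proof}

\section{Proofs of the main results}\label{s:final}

We first check the claims made after \eqref{eq:limit}. By scaling and Blumenthal's zero-one law, $\limsup_{u\downarrow0}u^{-3/2}\int_0^uB>0$, so $\Lambda_\theta>0$. The maximum over a fixed interval $[0,U]$ is convex in $\theta$, and its maximizer is unique wherever it is differentiable. Thus uniqueness holds almost surely for almost every $\theta$. Changing $\theta$ adds a linear drift to $B$, so by the Cameron-Martin theorem it holds for every $\theta$. Now let $U\to\infty$. It also follows that $u_\theta$ is increasing in $\theta$, that it is almost surely continuous at each fixed $\theta$, and that $\Lambda_{\theta'}-\Lambda_\theta=\frac34\int_\theta^{\theta'}u_s^2\,ds$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Merging parallel edges in the multigraph with Poisson means $-\log(1-a/n)$ and $-\log(1-b/n)$ gives exactly the block model. The parameters $d,\la$ of the two models differ by $O(1/n)$. For any fixed labeling, their log-likelihood ratios differ by $O(n^{-2})$ per pair, $O(n^{-1})$ per edge and $O(1)$ per surplus edge. Hence $\log\mathcal L_n-\ell$ is bounded in $L^1$.

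Couple the block models $G_s$ with parameter $\la_n$ and $d\la_n^2=1+s\eps^2$ increasingly in $s$, using one uniform variable per pair. Let $\theta_n\to\theta$ be the value of $s$ in the theorem. Let $\ell'_s$ and $Y'_s$ be the values of $\eps\log\mathcal L_n$ and $\eps^{-2}\mathcal O_n$ for $G_s$. Run the Poisson process that matches $G_{\theta_n}$ for a further time $O(\eps^2)$ in either direction. Its edge probabilities then differ from those of the corresponding $G_s$ by $O(\eps^2n^{-2})$. So the two can be coupled to agree at finitely many times with high probability. By Corollary~\ref{cor:poisson}, the finite dimensional laws of $\ell'_s$ converge to those of $\Lambda_s$.

Posterior correlations in the simple graph are conditional expectations of those in the matching multigraph. By Jensen's inequality, $Y_s'$ is uniformly integrable and \eqref{eq:c3} remains true. Given the history of $G_s$, an absent edge $uv$ appears at rate $(1+\la_nc_{uv}+O(1/n))/(\la_n^2n)$ per unit of $t$. So \eqref{eq:dt} and \eqref{eq:dt2} hold for this process, with the sum restricted to absent edges. The restriction changes the integrand by $O(1)$ in mean. Consequently
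\[
\ell'_{s'}-\ell'_s=\frac14\int_s^{s'}Y'+o(1)\quad\text{in probability}.
\]
Thus $\int_s^{s'}Y'$ converges in law, jointly with $\ell'_{\theta_n}$, to $\int_s^{s'}3u_v^2\,dv$. The means converge too, since $Y'$ is a submartingale whose value at $s'$ is uniformly integrable. In particular $\E u_s^2$ is finite, and it is continuous in $s$ by dominated convergence. As $\E Y'_s$ is increasing in $s$, it converges locally uniformly to $3\E u_s^2$.

Finally, $Y'_s$ is the squared norm of a martingale. So for $s\ge\theta_n$,
\[
\E|Y'_s-Y'_{\theta_n}|\le2(\E Y'_s)^{1/2}(\E Y'_s-\E Y'_{\theta_n})^{1/2}.
\]
Hence $Y'_{\theta_n}$ is close in $L^1$ to the average of $Y'$ over $[\theta_n,\theta_n+\delta]$ when $\delta$ is small and $n$ is large. Letting $n\to\infty$ and then $\delta\to0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim follows by symmetry, since the diagonal contributes $9/n$ to $\mathcal O_n$. For the second, choose $0<c<C$ with $\P(\Lambda_\theta\le c)<1-\beta$ and $\P(\Lambda_\theta\ge C)<\beta/2$. For large $n$, the test $\{\log\mathcal L_n>cn^{1/5}\}$ has power at least $\beta$ and level at most $\exp(-cn^{1/5})$. Any test of power at least $\beta$ rejects on $\{\log\mathcal L_n\le Cn^{1/5}\}$ with probability at least $\beta/2$ under the block model. So its level is at least $\frac\beta2\exp(-Cn^{1/5})$.
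\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Represent the labels by three vectors in $\mathbb R^2$ with $\tau\cdot\tau'=3\cdot\mathbf 1\{\tau=\tau'\}-1$. Put $m=\frac12\tr Q$ and allow $t\le1+Cn^{-1/3}$. Lemmas~\ref{lem:exp}, \ref{lem:rho}, \ref{lem:tree} and \ref{lem:thermal} and the identity in Proposition~\ref{prop:cav} hold with the same proofs, with the dimension $3$ replaced by $2$. Only the values of $\Pi_2$ and $\Pi_3$ change.

Let $\mathsf T_i$ be the matrix $(\E\tau_i\tau_j\tau_k)_{jk}$. By symmetry and $\E(\tau\cdot\tau')^3=2$, we have $\sum_i\mathsf T_i^2=I$. As in the proof of Lemma~\ref{lem:val}, when all $R_{ab}=Q$,
\[
\tr\Pi_2=\frac12\sum_i\tr(\mathsf T_i\tQ\mathsf T_i\tQ)-\tr\tQ^2\le-\frac12\tr\tQ^2\le-\tm^2 .
\]
The term $\Pi_3$ is now absorbed using Lemma~\ref{lem:tree}. So \eqref{eq:key} holds with $\E m^{p+2}$ in place of $\E m^{p+3}$. The induction in Proposition~\ref{prop:mom} then applies with $p=2$ and $H=\omega(\ga_++\omega)$, and \eqref{eq:adm} now gives $\ga_-=o(\omega)$. We conclude that at $h=0$,
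\[
\E\av{|R|^2}\le\frac L{n(\ga_++n^{-1/3})}.
\]
Integrating in \eqref{eq:dt} gives $\E\ell\le L$. Both bounds pass to the simple graph as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71 (2018).
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174 (2019).
\bibitem{Bertoin} J. Bertoin. The inviscid Burgers equation with Brownian initial velocity. \emph{Comm. Math. Phys.} 193 (1998).
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Non-backtracking spectrum of random graphs: community detection and non-regular Ramanujan graphs. \emph{FOCS} (2015).
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Adv. Math.} 333 (2018).
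\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84 (2011).
\bibitem{DH1} H. Du and B. Huang. Fluctuations of the Sherrington-Kirkpatrick free energy at critical temperature. arXiv:2607.02172.
\bibitem{DH2} H. Du and B. Huang. Overlap distribution of the critical Sherrington-Kirkpatrick model. arXiv:2608.08752.
\bibitem{EKJ} A. El Alaoui, F. Krzakala and M. I. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903.
\bibitem{Gue} F. Guerra. Sum rules for the free energy in the mean field spin glass model. \emph{Fields Inst. Commun.} 30 (2001).
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC} (2014).
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19 (2008).
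\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162 (2015).
\bibitem{MNS18} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38 (2018).
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362.
\bibitem{MSS2} E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\bibitem{Mou} J.-C. Mourrat. Hamilton-Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4 (2021).
\bibitem{OAI3} OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math (2026).
\bibitem{OAI4} OpenAI. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math (2026).
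\bibitem{RSZ} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a. Typology of phase transitions in Bayesian inference problems. \emph{Phys. Rev. E} 99 (2019).
\bibitem{Sinai} Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. \emph{Comm. Math. Phys.} 148 (1992).
\bibitem{Sly} A. Sly. Reconstruction for the Potts model. \emph{Ann. Probab.} 39 (2011).
\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volumes I and II. Springer (2011).
\end{thebibliography}

\end{document}
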